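\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{A Stack Argument for Near-Optimal Scheduling of Elastic and Inelastic Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the congestion controller and scheduler of Jaramillo and Srikant for wireless networks carrying both best-effort packets and packets with deadlines. Their main theorem says that the expected time-average objective falls at most $O(\epsilon)$ short of the optimum, where $\epsilon$ is a parameter of the algorithm. The proofs known to us track a Lyapunov function or a similar potential. We give a proof that instead matches departures with arrivals: if a queue is viewed as a stack, each packet leaves from the height at which it entered. As in the original proof, frames are i.i.d., the static problem has a solution, and arrivals, channel rates and initial backlogs have finite second moments. The bound holds at every horizon, up to a vanishing term for the initial backlog. It needs no strict slack in the constraints, and its constant is no larger than the original one.
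\end{abstract}

\section{Introduction}

A wireless network that carries real-time traffic has to meet deadlines while sharing the remaining capacity fairly. Jaramillo and Srikant \cite{JS} showed that one max-weight rule can do both, by combining the frame model and service deficits of \cite{HBK} with the scheduling principle of \cite{TE}. Their main result, \cite[Theorem 1]{JS}, bounds the loss in the objective by $B\epsilon$. It is derived from a drift lemma in the style of \cite{NML}, which in turn rests on two auxiliary drift estimates and a convex-hull description of the capacity region.

The simplest earlier argument that we know is Neely's drift-plus-penalty analysis \cite[Section II]{Neely}, which applies to this model with small changes. It introduces a quadratic Lyapunov function, bounds its drift plus a penalty, compares the algorithm with a stationary randomized policy, and telescopes. Balseiro, Lu and Mirrokni \cite{BLM} analyze a related allocation problem in two separate steps: a comparison in each period, and a regret bound for the dual prices. Their regret bound is that of mirror descent, which also comes from a potential.

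We keep the comparison and the two-step layout. The Lyapunov function, its drift and the telescoping sum are replaced by one observation about stacks. Regard $\epsilon$ times the queue length as a price, charged for each arrival and refunded for each unit of service. In each frame the algorithm maximizes its expected objective plus net refund. An optimal static policy serves at least as much as arrives, so its expected net refund is nonnegative. The algorithm can therefore lose, in expectation, no more than it collects in net refunds. But a packet leaves a stack from the height at which it entered, so its charge and its refund cancel, except that prices are updated only once per frame. That lag is the $O(\epsilon)$ term.

The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{JS} by this argument, from first principles, for i.i.d.\ frames with finite second moments and a solvable static problem. The proof introduces no potential function and uses no Markov chain theory or duality theorem.
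\item We show that the same proof covers the unknown Bernoulli channel model, for which \cite{JS} states the result without a detailed proof.
\end{enumerate}

Several ingredients are borrowed. That a packet keeps its buffer position under last-in-first-out service was used by Huang, Moeller, Neely and Krishnamachari \cite{HMNK} to bound delay. Valuing a packet by its height is familiar from adversarial routing \cite{AKOR,ABBS}, where the heights are added up to form a potential. The inequality that our matching yields, Lemma \ref{stack}, is a case of the regret bound for online gradient descent \cite{Zinkevich}. The finite-horizon form of the theorem and the removal of slack can also be obtained from \cite{Neely}. What we offer is the route to these results. It is much shorter than the one in \cite{JS}. Compared with \cite{Neely} it is more elementary, in that there is no auxiliary function to choose and follow over time, but the two are of similar length once specialized to this model.

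\section{Network Model}

We use the model of \cite{JS}. There is a finite set $\mathcal L$ of links, and time is divided into frames $k=1,2,\ldots$ of $T$ slots each. At the start of frame $k$, link $l$ receives $a_{il}(k)$ inelastic packets, which expire when the frame ends. At most a fraction $p_l$ of them may be lost in the long run. Elastic packets wait in a queue, and admitting them at rate $x_l$ has concave utility $U_l(x_l)\in[-\infty,\infty)$.

During frame $k$, link $l$ can send $c_l(k)$ packets per slot. The pair $(a_i(k),c(k))$ has the same law in every frame and is independent of the past. The means of $a_{il}$ and $c_l$ are $\lambda_l$ and $\bar c_l$, and their variances $\sigma_{il}^2$ and $\sigma_{cl}^2$ are finite. All packet counts are nonnegative integers. Until Section \ref{unknown}, the scheduler sees $c(k)$ before it acts.

A schedule $s$ gives link $l$ a total of $s_{il}$ inelastic and $s_{el}$ elastic transmissions over the frame. The schedules allowed by interference and by the state $(a_i,c)$ form a nonempty set $\mathcal S(a_i,c)$. We need only that its members satisfy
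\begin{equation}\label{sched}
0\le s_{il}\le a_{il},\qquad 0\le s_{el}\le Tc_l .
\end{equation}

\section{Problem Formulation}

A static policy picks $s\in\mathcal S(a_i,c)$ with probability $Pr(s|a_i,c)$, where these probabilities add up to at most one. Given weights $w_l\ge0$, the benchmark is
\begin{equation}\label{static}
F^*=\max_{x,\mu_i,\mu_e,Pr}\ \sum_{l\in\mathcal L}\big[U_l(x_l)+w_l\mu_{il}\big]
\end{equation}
subject to, for every $l$,
\begin{align*}
\lambda_l(1-p_l)\le\mu_{il}&\le E\Big[\sum_s Pr(s|a_i,c)\,s_{il}\Big],\\
0\le x_l\le\mu_{el}&\le E\Big[\sum_s Pr(s|a_i,c)\,s_{el}\Big].
\end{align*}
This is problem (3) of \cite{JS} with the per-state service variables eliminated. As there, we assume that it has a solution $(x^*,\mu_i^*,\mu_e^*,Pr^*)$ with finite value, and we fix $X_{max}>\max_l x_l^*$.

\section{Dynamic Algorithm and Its Convergence Analysis}

\subsection{Scheduler and Congestion Controller}

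Fix $\epsilon>0$. Link $l$ keeps a deficit counter $d_l(k)$ and an elastic queue $q_l(k)$. In frame $k$ the algorithm of \cite{JS} chooses the admission rate
\begin{equation}\label{cc}
\tilde x_l(k)\in\mathop{\arg\max}_{0\le x\le X_{max}}\ U_l(x)-\epsilon q_l(k)x
\end{equation}
and a schedule $I(k)=(I_{il}(k),I_{el}(k))_{l\in\mathcal L}$ that maximizes
\begin{equation}\label{mw}
\sum_{l\in\mathcal L}\big[(w_l+\epsilon d_l(k))s_{il}+\epsilon q_l(k)s_{el}\big]
\end{equation}
over $s\in\mathcal S(a_i(k),c(k))$. We have multiplied both objectives of \cite{JS} by $\epsilon$. As the algorithm requires, the maxima in (\ref{cc}) are taken to exist. Ties are broken by any fixed rule.

Given the past, the number $\tilde a_{el}(k)$ of admitted elastic packets has mean $\tilde x_l(k)$ and variance at most $\sigma_e^2$. Each inelastic arrival is counted independently with probability $1-p_l$, and $\tilde a_{il}(k)$ is the number counted. Let
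\[
Q(k)=(d(k),q(k)),\qquad Z(k)=(\tilde a_i(k),\tilde a_e(k))-I(k).
\]
Counters and queues then evolve, coordinate by coordinate, as
\begin{equation}\label{update}
Q(k+1)=[Q(k)+Z(k)]^+ .
\end{equation}
We assume $E\|Q(1)\|^2<\infty$, as does the proof in \cite[Appendix B]{JS}. The objective earned in frame $k$ is
\[
F(k)=\sum_{l\in\mathcal L}\big[U_l(\tilde x_l(k))+w_lI_{il}(k)\big].
\]

\subsection{Convergence Results}

The results are stated here and proved in the appendixes. The net refund in frame $k$ is $-\epsilon\,Q(k)\cdot Z(k)$. The first lemma limits the total that one queue can collect, whatever the policy and the sample path.

\begin{lemma}\label{stack}
Let $y(1)\ge0$ and $z(1),\ldots,z(K)$ be integers, and let $y(k+1)=[y(k)+z(k)]^+$. Then
\[
-\sum_{k=1}^K y(k)z(k)\le\frac12y(1)^2+\frac12\sum_{k=1}^K z(k)^2 .
\]
\hfill$\diamond$
\end{lemma}

The second lemma is the standard comparison with a static policy \cite{NML,Neely}. Write $E_k$ for expectation given the history up to and including $Q(k)$.

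\begin{lemma}\label{frame}
In every frame,
\[
E_k\big[F(k)-\epsilon\,Q(k)\cdot Z(k)\big]\ge F^* .
\]
\hfill$\diamond$
\end{lemma}

Combining the two gives the main result.

\begin{theorem}\label{main}
Under the assumptions above, for every $\epsilon>0$ and $K\ge1$,
\[
F^*-\frac1K\sum_{k=1}^K E[F(k)]\le B\epsilon+\frac{\epsilon\,E\|Q(1)\|^2}{2K},
\]
where
\[
B=\frac12\sum_{l\in\mathcal L}\big[\lambda_l^2+\sigma_{il}^2+X_{max}^2+\sigma_e^2+T^2(\bar c_l^2+\sigma_{cl}^2)\big].
\]
In particular, the $\limsup$ of the left-hand side as $K\to\infty$ is at most $B\epsilon$.
\hfill$\diamond$
\end{theorem}

The last sentence is the conclusion of \cite[Theorem 1]{JS}. The constant obtained there is $B+\frac12\sum_lE[\tilde a_{il}^2]$. That theorem also assumes $\mu_{il}^*>\lambda_l(1-p_l)$ and $\mu_{el}^*>x_l^*$, which we do not need. The second condition fails whenever $U_l$ is strictly increasing, as it is for $U_l=\log$, since $x_l^*$ could then be raised.

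The same two lemmas show that the objective is not earned at the expense of the constraints. This is known \cite{JS,Neely} and is not used in the proof of Theorem \ref{main}.

\begin{corollary}\label{qos}
Under the assumptions of Theorem \ref{main}, for every link $l$,
\begin{align*}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K E[I_{il}(k)]&\ge\lambda_l(1-p_l),\\
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K E[I_{el}(k)-\tilde x_l(k)]&\ge0 .
\end{align*}
\hfill$\diamond$
\end{corollary}

\section{Unknown Channel State}\label{unknown}

Suppose now that $c_l(k)$ is Bernoulli, independent of the arrivals, and revealed only when the frame ends. A schedule $s\in\mathcal S(a_i)$ counts attempted transmissions, with $s_{il}\le a_{il}$ and $s_{el}\le T$. The service received is $I_{il}=c_ls_{il}$ and $I_{el}=c_ls_{el}$. Policies depend on $a_i$ but not on $c$, and $s_{il},s_{el}$ are replaced by $\bar c_ls_{il},\bar c_ls_{el}$ both in the constraints of (\ref{static}) and in (\ref{mw}).

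Theorem \ref{main} and Corollary \ref{qos} hold for this model with the same $B$. Indeed, $I(k)$ still obeys the bounds (\ref{sched}), and Lemma \ref{stack} does not involve the model. The chosen schedule is independent of $c(k)$, so $E_k[I_{il}]=\bar c_lE_k[s_{il}]$ and $E_k[I_{el}]=\bar c_lE_k[s_{el}]$. The second line of (\ref{split}) below is therefore again the expected value of the maximum taken by the scheduler, and the proofs go through unchanged.

\section{Conclusions}

The $O(\epsilon)$ guarantee of \cite{JS} follows from two facts. In each frame the algorithm does at least as well as the static optimum, in expectation, once refunds are included. Over time the refunds cancel against the charges packet by packet, up to the error caused by holding prices fixed for a frame. We have not reproved the positive recurrence or the $O(1/\epsilon)$ backlog bound of \cite{JS}, since the main theorem needs neither.

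\appendices

\section{Proof of Lemma \ref{stack}}

Add a frame $0$ with $y(0)=0$ and $z(0)=y(1)$, so that the queue starts empty. View the queue as a stack on which frame $k$ makes $|z(k)|$ moves: pushes if $z(k)>0$, and pops if $z(k)<0$. Popping an empty stack leaves it empty. If every push in frame $k$ costs $y(k)$ and every pop earns $y(k)$, the net earnings are the left-hand side of the lemma.

Suppose instead that each move is priced at the average of the stack heights just before and just after it. The net earnings are then at most zero, because removing a packet earns exactly what pushing it cost, and popping an empty stack earns nothing.

For the $m$th move of frame $k$, those two heights are within $m-1$ and $m$ of $y(k)$, so the two prices differ by at most $m-\frac12$. The actual net earnings are thus at most
\[
\sum_{k=0}^K\sum_{m=1}^{|z(k)|}\Big(m-\frac12\Big)=\frac12\sum_{k=0}^Kz(k)^2 .
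\]
\hfill$\blacksquare$

\emph{Remark.} Integrality is only a convenience. Both sides of the lemma are continuous and homogeneous of degree two in $(y(1),z)$, so it extends to real data. The familiar proof takes $\frac12y^2$ as a potential and telescopes $y(k+1)^2\le(y(k)+z(k))^2$. In our terms, that potential is the cost, at the second price, of the packets still on the stack. The matching uses only that this cost is nonnegative.

\section{Proof of Lemma \ref{frame}}

Drop the index $k$. Since $E_k[\tilde a_{el}]=\tilde x_l$ and $E_k[\tilde a_{il}]=\lambda_l(1-p_l)$,
\begin{align}
E_k[F-\epsilon\,Q\cdot Z]={}&\sum_l\big[U_l(\tilde x_l)-\epsilon q_l\tilde x_l\big]\notag\\
&+E_k\sum_l\big[(w_l+\epsilon d_l)I_{il}+\epsilon q_lI_{el}\big]\notag\\
&-\epsilon\sum_l d_l\lambda_l(1-p_l).\label{split}
\end{align}
By (\ref{cc}), the first line does not increase if $\tilde x$ is replaced by $x^*$. The sum in the second line is the maximum of the nonnegative quantity (\ref{mw}), so it is at least the $Pr^*(\cdot|a_i,c)$-weighted sum of that quantity. As $(a_i,c)$ is independent of the past, the second line therefore does not increase if $I$ is replaced by $(\mu_i^*,\mu_e^*)$. After these two replacements, (\ref{split}) becomes
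\[
F^*+\epsilon\sum_l\Big[d_l\big(\mu_{il}^*-\lambda_l(1-p_l)\big)+q_l(\mu_{el}^*-x_l^*)\Big],
\]
which is at least $F^*$ by feasibility. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}

By (\ref{sched}), both $\tilde a_{il}$ and $I_{il}$ lie in $[0,a_{il}]$, and $(\tilde a_{el}-I_{el})^2\le\tilde a_{el}^2+T^2c_l^2$. Hence $E\|Z(k)\|^2\le2B$. The expectations below exist, because $Q(k)$ is then square integrable by (\ref{update}) and the concave functions $U_l$ are bounded above on $[0,X_{max}]$. Applying Lemma \ref{frame}, and then Lemma \ref{stack} to each coordinate,
\begin{align*}
\sum_{k=1}^K\big(F^*-E[F(k)]\big)&\le\epsilon\,E\Big[-\sum_{k=1}^KQ(k)\cdot Z(k)\Big]\\
&\le\frac\epsilon2E\|Q(1)\|^2+\epsilon KB .
\end{align*}
Divide by $K$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{qos}}

Apply Lemma \ref{stack} to each coordinate with one extra frame that empties the queue, $z(K+1)=-y(K+1)$. Taking expectations and using Lemma \ref{frame},
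\begin{align*}
\tfrac12E\|Q(K+1)\|^2\le{}&\tfrac12E\|Q(1)\|^2+KB\\
&+\frac1\epsilon\sum_{k=1}^K\big(E[F(k)]-F^*\big).
\end{align*}
Since $E[F(k)]$ is bounded above uniformly in $k$, the right-hand side is $O(K)$, so $E[Q(K+1)]/K\to0$. By (\ref{update}), $\sum_{k=1}^KZ(k)\le Q(K+1)$ in each coordinate. Taking expectations and dividing by $K$ gives both claims. \hfill$\blacksquare$

\end{document}
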